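# A One-Loop Proof That Directed Augmentation Suffices for Bounded Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz and Weismantel (2002) proved that an integer program with equality constraints and bounded variables can be solved in oracle-polynomial time, given the bounds, a feasible point, and an oracle for directed augmentation. Their shorter proof, known as geometric scaling, works in phases and compares each step with a ratio bound inherited from the preceding phase.

We prove the same theorem with one loop and one invariant. The algorithm stores an upper bound on the optimality gap. Its query is chosen so that either answer of the oracle allows this bound to shrink by the same amount. The weights and the step length are essentially those of the earlier proofs, but the ratios, the phases, and the separate argument for optimality are no longer needed. For $d$ variables with upper bounds at most $U\ge1$ and integer objective coefficients of absolute value at most $W\ge1$, the algorithm makes at most $d+\lceil(2d+1)\ln(WU)\rceil$ oracle calls.

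*Key words.* Integer programming, primal algorithms, directed augmentation, geometric scaling.

## 1. Introduction

A primal algorithm improves a feasible solution until no improvement is left. If the improving directions are chosen carelessly, this can take exponentially many steps. Schulz and Weismantel (2002) showed that arbitrary improving directions are nevertheless good enough, provided that the routine supplying them accepts separate objective coefficients for increasing and for decreasing each variable. Such a routine is called a directed augmentation oracle. Their theorem concerns the problem

$$
\max\{wx : Ax=b,\ 0\le x\le u,\ x\in\mathbb Z^d\}, \tag{1}
$$

where $A$, $b$, $u$, and $w$ are integral and one feasible point is known. We write $W:=\max_j|w_j|$ and $U:=\max_j u_j$. We assume $W,U\ge1$, since otherwise every feasible point is optimal.

**Main result.** We give a simpler proof of their main result (their Theorem 2.1), including the bound of $O(d\log(dWU))$ oracle calls (their Theorem 2.5). Suppose that the current point is within $\Delta$ of the optimal value, and let $\delta=\Delta/(2d+1)$. We pose one query. A negative answer shows that the point was already within $\Delta-\delta$ of the optimal value. A positive answer yields a step that gains more than $\delta$. So $\Delta$ can be replaced by $\Delta-\delta$ whatever the oracle says, and the algorithm repeats this until the gap is zero. The proof uses no outside results.

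**Related work.** Schulz and Weismantel give two proofs. The first simulates a maximum-ratio augmentation oracle by binary search. The second analyzes their Algorithm II, now called geometric scaling, and is the simplest earlier proof that we know for general bounds $u$. We take two ingredients from their work: charging each variable the reciprocal of its residual capacity, and lengthening the direction that the oracle returns. The weights, and both algorithms in the case of min-cost flow, are due to Wallacher (1992). Wayne (1999) and McCormick and Shioura (2000) carried his method over to generalized flows and to linear programs.

Le Bodic et al. (2018) refined the analysis of geometric scaling and removed the factor $d$ inside the logarithm by stopping early. Our count of iterations uses their observation that an integral gap of at most $d$ is closed by at most $d$ further steps, and we claim no novelty for the order of our bound. For 0/1 problems, Pokutta (2020) gives an exposition of geometric scaling and Deza et al. (2024) give lower bounds. Also for 0/1 problems, Deza and Pokutta (2026, Proposition 5.2) count its augmentations through an invariant that bounds the gap by a multiple of the scaling parameter. Our invariant is of the same kind.

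In these treatments of geometric scaling, the parameter stays fixed until the oracle fails. Our contribution is to balance the two answers so that the parameter can be lowered after every call, on a schedule fixed in advance. Schedules of this type are familiar from short-step interior point methods (Renegar 1988).

## 2. From (AUG$_\pm$) to (OPT) in one loop

We state the theorem in §2.1 and prove it in §2.2. Section 2.3 compares the proof with geometric scaling, and §2.4 works out two special cases.

### 2.1. The theorem

Let $\mathcal F$ be the feasible set of (1). For $z\in\mathbb Z^d$, let $z^+$ and $z^-$ denote its positive and negative parts, so that $z=z^+-z^-$. We call $z$ a *feasible direction* at $x\in\mathcal F$ if $x+z\in\mathcal F$. The two problems to be related are the following.

> **Optimization (OPT).** Given $w\in\mathbb Z^d$ and $x^0\in\mathcal F$, return a maximizer of $wx$ over $\mathcal F$.

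> **Directed Augmentation (AUG$_\pm$).** Given $x\in\mathcal F$ and $w',w''\in\mathbb Q^d$, return a feasible direction $z$ at $x$ with $w'z^++w''z^->0$, or report that there is none.

The oracle may return any direction that qualifies. The algorithm has no access to $A$ or $b$.

**Theorem 2.1.** *Suppose that $u$, a point $x^0\in\mathcal F$, and an* (AUG$_\pm$) *oracle for $\mathcal F$ are available. Let $w\in\mathbb Z^d$ and $W,U\ge1$. Then* (OPT) *can be solved with at most*

$$
d+\lceil(2d+1)\ln(WU)\rceil
$$

*oracle calls, each accompanied by $O(d)$ arithmetic operations on numbers of $O(\log(2dWU))$ bits. In particular,* (OPT) *is solvable in oracle-polynomial time.*

### 2.2. The algorithm—Shrinking the gap

For $x\in\mathcal F$ and $z\in\mathbb Z^d$, put

$$
\rho_x(z):=\sum_{j=1}^d\left(\frac{z_j^+}{u_j-x_j+1}+\frac{z_j^-}{x_j+1}\right).
$$

Clearly $\rho_x(kz)=k\rho_x(z)$ for integers $k\ge0$. The $j$th summand is nonnegative and, by integrality, it is less than $1$ exactly when $0\le x_j+z_j\le u_j$. Hence

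$$
\rho_x(z)\le d\quad\text{if } 0\le x+z\le u,\qquad\qquad \rho_x(z)\ge1\quad\text{otherwise.} \tag{2}
$$

> **ALGORITHM**
>
> (1) Set $x:=x^0$ and $\Delta:=dWU$.
>
> (2) WHILE $\Delta>0$:
>
> &emsp;(a) Set $\delta:=\Delta/(2d+1)$. Ask the oracle for a feasible direction $z$ at $x$ with $wz>2\delta\rho_x(z)$.
>
> &emsp;(b) IF it returns one, set $x:=x+kz$, where $k$ is the largest integer with $0\le x+kz\le u$.
>
> &emsp;(c) Set $\Delta:=\lfloor\Delta-\delta\rfloor$.
>
> (3) Output $x$.

Step (a) is the instance of (AUG$_\pm$) with

$$
w'_j=w_j-\frac{2\delta}{u_j-x_j+1},\qquad w''_j=-w_j-\frac{2\delta}{x_j+1}. \tag{3}
$$

In Step (b), $z$ is a nonzero feasible direction. So $k$ exists, $k\ge1$, and $Az=0$, and the new point lies in $\mathcal F$.

**Proof of Theorem 2.1.** Let $x^*$ be an optimal solution. We claim that the loop preserves the inequality

$$
wx^*-wx\le\Delta, \tag{4}
$$

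which holds after Step (1). If the oracle finds no direction, then $x^*-x$ does not qualify, and (2) gives

$$
w(x^*-x)\le2\delta\rho_x(x^*-x)\le2d\delta=\Delta-\delta .
$$

If it returns $z$, then $x+2kz$ violates a bound by the maximality of $k$. By (2), Step (b) therefore gains

$$
w(kz)>2\delta\rho_x(kz)=\delta\rho_x(2kz)\ge\delta .
$$

In both cases the gap $wx^*-wx$ is at most $\Delta-\delta$ after Step (b). The gap is an integer, so (4) holds after Step (c). Thus $x$ is optimal when $\Delta$ reaches $0$.

Each iteration multiplies $\Delta$ by at most $1-1/(2d+1)\le e^{-1/(2d+1)}$. Hence $\Delta\le d$ after at most $\lceil(2d+1)\ln(WU)\rceil$ iterations. Each iteration also lowers the integer $\Delta$ by at least $1$, so at most $d$ more follow.

Finally, $k$ is the minimum of $\lfloor (u_j-x_j)/z_j\rfloor$ over $z_j>0$ and $\lfloor x_j/|z_j|\rfloor$ over $z_j<0$. Together with (3), this takes $O(d)$ operations. The bound on the size of the numbers follows from $\Delta\le dWU$ and $x_j,|z_j|\le U$. $\square$

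**Remark 2.2.** Schulz and Weismantel also allow a second form of the oracle. It looks for integer vectors $0\le y'\le u-x$ and $0\le y''\le x$ with $A(y'-y'')=0$ and $w'y'+w''y''>0$, and their supports may overlap. Theorem 2.1 covers this form too. A negative answer excludes in particular every pair $(z^+,z^-)$. After a positive answer, take the feasible direction $z:=y'-y''$. Since $w'_j+w''_j<0$ in (3), cancelling the overlap gives $w'z^++w''z^-\ge w'y'+w''y''>0$.

### 2.3. Comparison with geometric scaling

Geometric scaling poses a query like ours, with a parameter $\mu$ in place of $2\delta$. It keeps $\mu$ fixed while the answers are positive and halves it after a negative one. The proof of Schulz and Weismantel has four parts:

1. The initial $\mu$ bounds the ratio of gain to weighted length for every feasible direction.
2. There are $O(\log(dWU))$ phases.
3. A phase has at most $4d$ iterations. This follows by combining the inequality for the current step with a ratio bound from the end of the preceding phase.
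4. A negative answer with $\mu<1/d$ certifies optimality.

Removing $d$ from the logarithm takes the early stopping rule as a fifth part. The invariant of Deza and Pokutta (2026) avoids the ratio in part 3, but augmentations and halvings still have to be counted separately.

In §2.2, the values of $\Delta$ do not depend on the oracle's answers. There is only one quantity to count, and no iteration refers to an earlier one. Optimality is the case $\Delta=0$ of (4), and the rounding in Step (c) does the work of early stopping. Adding $1$ to the residual capacities also removes the infinite weights of the original definition, so (3) is a rational query as it stands.

### 2.4. Examples

**Min-cost flow.** Here $d$ is the number of arcs and $w$ is the negated cost vector. In the residual network, give the forward copy of arc $j$ length $-w'_j$ and its backward copy length $-w''_j$. An arc and its reverse have positive total length. By flow decomposition, Step (a) is then a single search for a negative cycle. Starting from a feasible integral flow, at most $d+\lceil(2d+1)\ln(WU)\rceil$ such searches give an optimal one.

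**0/1 programs.** Let $u=(1,\dots,1)$. Every feasible direction satisfies $2\rho_x(z)=\sum_j(1-2x_j)z_j$. This is linear in $z$, so an ordinary augmentation oracle can answer Step (a). Moreover, $k=1$ in Step (b), so the equations $Ax=b$ are never used and $\mathcal F$ may be any subset of $\{0,1\}^d$. We recover the reduction from optimization to augmentation of Grötschel and Lovász (1995) and Schulz et al. (1995), with at most $d+\lceil(2d+1)\ln W\rceil$ calls.

## 3. Concluding remarks

Neither of the two inherited ingredients can simply be deleted. Without the multiplier $k$, an oracle for $\mathcal F=\{0,\dots,U\}$ that only returns $z=\pm1$ forces $U$ steps from $0$ to $U$. Without the penalty $\rho_x$, an oracle for $\{0,1\}^d$ with $w_j=2^{j-1}$ may count in binary through all $2^d$ points.

The fixed schedule has a practical cost. The algorithm makes the same number of calls on all instances with the same $d$, $W$, and $U$, whereas geometric scaling can finish sooner on easy ones. The proof also relies on separate prices for the two signs of a variable. It does not address the question of Schulz and Weismantel whether ordinary augmentation suffices for general $U$.
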